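# How Many Group Tests Does Near Neighbor Search Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Engels, Coleman and Shrivastava find near neighbors by running approximate membership tests on groups of data points. Their analysis requires a stable query, for which no point lies between the two thresholds of a test. We determine the cost of this reduction for arbitrary queries. If the tests have distance gap $c$, then finding a $C$-approximate near neighbor among $N$ points of a metric space takes $\tilde\Theta(N^{1/k})$ tests, for an explicit integer $k=k(c,C)$. The algorithm is non-adaptive, while the lower bound holds for adaptive algorithms. For $c\ge1+\sqrt2$, the best approximation with $\tilde O(N^{1/k})$ tests is exactly $kc$ for odd $k$ and $kc+1$ for even $k$. The standard reduction gives $c^k$, which we prove optimal when groups are formed without looking at the data. Exact distance computations improve the exponent only to $1/(k+1)$. For distances that come from an LSH family, and $C\ge4c$, the optimal exponent drops to $\Theta(1/k^2)$.

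## 1 Introduction

A near neighbor index stores a dataset $D$ and, given a query $y$, returns a data point close to $y$. An approximate membership test does less: it only says whether a group of points contains a close one. The FLINNG index of Engels, Coleman and Shrivastava [1] builds the first object from the second. It spreads the data over a random grid of about $\sqrt N$ groups, tests each group with a distance-sensitive Bloom filter [2], and reports the points whose groups are all positive.

A membership test has two thresholds. It accepts if the group has a point within distance $1$ of the query, and it rejects if there is none within distance $c$. Nothing is promised in between. The analysis in [1] avoids this gray zone by assuming that the query is stable. With a single neighbor, an empty gray zone and reliable tests, the problem is easy, since $\lceil\log_2N\rceil$ tests read off the neighbor's identifier bit by bit.

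Gray points break even binary search. They can make a group test positive and then let both of its halves test negative. We therefore ask: *without stability, how many membership tests does it take to find a near neighbor, and should the groups still be random?*

**Applications:** The answer is the price of turning any structure that decides proximity into one that searches. The question arises for filters that do not store their points. It also arises in adversarially robust search, where a one-bit answer is easier to protect than a data point, and where the known reduction to decision meets a $\sqrt N$ barrier [3].

### 1.1 Our Contribution

We find the number of tests, up to logarithmic factors, for every fixed gap $c>1$ and approximation $C\ge c$. It is $N^{1/k(c,C)}$, where

$$k(c,C)=\max\Big\{\,j_0+\sum_{i=1}^m(b_i+j_i)\;:\;c^{j_0}+\sum_{i=1}^m\big(c^{b_i}+c^{j_i}\big)\le C\Big\}\tag{1}$$

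and the maximum is over integers $m\ge0$, $j_i\ge0$ and $b_i\in\{0,1\}$. The optimal groups are unions of balls and complements of such unions. Random groups are exponentially worse, as Table 1 illustrates.

| Tests, up to logarithms | $N$ | $N^{1/2}$ | $N^{1/3}$ | $N^{1/4}$ | $N^{1/5}$ |
|---|---|---|---|---|---|
| Data-oblivious groups | 3 | 9 | 27 | 81 | 243 |
| Arbitrary groups | 3 | 7 | 9 | 13 | 15 |

*Table 1: The best possible approximation from tests with gap $c=3$.*

If exact distance computations are also allowed, the total number of calls is $\tilde\Theta(N^{1/(k+1)})$. In particular, the $\sqrt N$ barrier applies to every black-box reduction with $C<\min(c^2,2c+1)$, and it disappears at that value.

Finally, we consider the setting of [1], where similarity is the collision probability of a locality-sensitive hash (LSH). Here a Gaussian design reduces the exponent from $\Theta((c-1)/C)$ to $\Theta((c-1)^2/C^2)$ for $C\ge4c$. The Hamming cube shows that this order is optimal.

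## 2 Related Work

**Group Testing for Search:** Besides [1], pooled similarity search appears in [4, 5]. Those methods measure real-valued similarities to pooled vectors instead of making one-bit decisions with a gap.

**Search to Decision:** The closest work is by Andoni, Haris, Kelman and Onak [3], whose weak decision problem is our membership test. They test the blocks of a partition and scan a positive block. To get below $\sqrt N$, they leave the black-box model and combine fair LSH sampling with a pigeonhole argument over geometrically growing radii. The best black-box reduction we know of is folklore: descend a tree of depth $k$ and enlarge the radius by a factor $c$ at each level. It gives approximation $c^k$ with $O(kN^{1/k})$ tests. Adversarial approximate oracles have also been studied for building spanners [6] and for locating a point from approximate distances to single points [7].

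**Finding One Defective:** With exact OR tests, polylogarithmically many randomized tests find one positive item [8, 9]. Lower bounds such as those in [9] show that the outcomes of very small and very large tests are predictable, and we use the same device. Arbitrary outcomes inside a gap appear in threshold group testing [10], where the gap concerns the number of positives.

**Metric Decompositions:** Our geometric sampling rates come from Matoušek [11] and Thorup and Zwick [12], and Theorem 6 uses the ball growing of Awerbuch and Peleg [13]. Expansion is an established source of near neighbor lower bounds [14].

Our Gaussian design is inspired by the chaining argument of Arora, Rao and Vazirani [15]. Building on that argument, Chang, Naor and Ren [16] construct random sets that separate two points by a $\lambda$ fraction of their distance. The success probability is $N^{-O(\lambda)}$ in general and $N^{-O(\lambda^2)}$ in negative type. This anticipates the contrast between our linear and quadratic exponents. Our setting also requires decoding adversarial answers about a point outside the dataset, and obtaining the right dependence on $c-1$.

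## 3 Background

**Formal Problem Statement:** The dataset $D$ consists of at most $N$ points of a metric space with distance $d$. We scale the search radius to $1$. The parameters $c>1$ and $C\ge c$ are fixed, $N$ is large, and tildes hide logarithmic factors.

**Definition 1 (Near Neighbor Search).** Given a query $y$ for which some $x^*\in D$ has $d(y,x^*)\le1$, return $z\in D$ with $d(y,z)\le C$, with probability at least $2/3$.

### 3.1 Membership Tests

**Definition 2 (Test).** A test is a pair $(M,\rho)$ with $M\subseteq D$ and $\rho>0$. It must answer true if some point of $M$ is within $\rho$ of $y$. It must answer false if no point of $M$ is within $c\rho$ of $y$. Otherwise both answers are legal.

An algorithm knows the metric on $D$, learns about $y$ only through tests, and must succeed for all legal answers. It is *non-adaptive* if it fixes its tests in advance. It is *data-oblivious* if it chooses each test, as a radius and a set of identifiers, using only $|D|$, its coins and earlier answers. Its final output may still depend on the metric.

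Tests that err with probability at most $1/3$ outside the gray zone fit this model after a majority vote over $O(\log N)$ independent copies.

We write $D(y,t)=\{x\in D:d(y,x)\le t\}$ and $Z^t=\{x\in D:d(x,Z)\le t\}$. For $Z,K\subseteq D$, the set $Z^t$ meets $K$ if and only if $Z$ meets $K^t$.

### 3.2 LSH and Negative Type

A metric has *negative type* if $\sqrt d$ embeds isometrically in Hilbert space. If $\mathrm{sim}(x,x')=\Pr[h(x)=h(x')]$, then $1-\mathrm{sim}$ satisfies the triangle inequality [17]. It equals $\frac12\mathbb E\|e_{h(x)}-e_{h(x')}\|_2^2$, so it has negative type. Hamming, Jaccard, angular and Euclidean distances all have negative type.

We use two standard facts.

- If $d$ has negative type, then $e^{-d/C}$ is a positive semidefinite kernel [18].
- Let $F$ be the maximum of at most $N$ centered, jointly Gaussian variables of variance at most $1$. Then $\mathbb EF\le\sqrt{2\ln N}$. Each of the events $F\ge\mathbb EF+u$ and $F\le\mathbb EF-u$ has probability at most $e^{-u^2/2}$ [19].

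## 4 Algorithm

To learn about a set $Z\subseteq D$, we test a different set derived from it. A *probe* is a rule that turns $Z$ into one test and possibly negates the answer. A probe *leads from $A$ to $A'$* if $A\subseteq A'$, it returns $1$ whenever $Z$ meets $A$, and it returns $0$ whenever $Z$ misses $A'$. We use two kinds:

- The **neighborhood probe** $(t,j)$ returns the answer to $(Z^t,c^{j-1})$.
- The **complement probe** $(t)$ returns the negated answer to $(D\setminus Z^t,1)$.

**Definition 3 (Schedule).** A schedule is a sequence $(j_0;b_1,j_1;\dots;b_m,j_m)$ as in (1). It has $j_0+\sum_i(b_i+j_i)$ *steps*, and its *cost* is $c^{j_0}+\sum_i(c^{b_i}+c^{j_i})$.

Put $t_0=0$ and $t_i=t_{i-1}+c^{j_{i-1}}+c^{b_i}$. For $i=0,\dots,m$ in order, list the complement probe $(t_i)$ if $i\ge1$ and $b_i=1$, followed by the neighborhood probes $(t_i,1),\dots,(t_i,j_i)$. A schedule with $k$ steps thus gives probes $P_1,\dots,P_k$.

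The index contains one $B\times R$ grid for each probe. Each grid is decoded by intersection, as in [1].

> **Algorithm 1: Index Construction**
>
> **Input:** Dataset $D$, probes $P_1,\dots,P_k$, failure probability $\delta$.
>
> Set $T=N^{1/k}$, $\ell=\lceil\log_2(3k/\delta)\rceil$, $B=\lceil12\ell T\rceil$ and $R=\lceil\log_2(3kN/\delta)\rceil$. For each level $i=1,\dots,k$:
> 1. Put each point of $D$ in $S_i$ independently with probability $\min(1,\ell/T^{i-1})$.
> 2. For $r=1,\dots,R$, send each point of $S_i$ to an independent uniform cell among $Z_{i,r,1},\dots,Z_{i,r,B}$.
> 3. For every cell, build the test used by $P_i(Z_{i,r,b})$.

> **Algorithm 2: Index Query**
>
> 1. Evaluate all the probes on $y$.
> 2. Call $z\in S_i$ a *candidate at level $i$* if all $R$ of its cells at that level return $1$.
> 3. Return any candidate from the highest level that has one.

**Intuition:** Each probe turns a set of acceptable answers into a larger one. A grid can decode the probe when the larger set is at most $T$ times the smaller. Since $k$ steps take us from one point to at most $N$, some step has this property. The task is therefore to take many steps while staying close to $y$.

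Enlarging the test radius multiplies the distance by $c$ at each step. Enlarging the group lets us reset the radius to $1$, so that distances add. The complement probe gains one further step during the reset: if everything far from $Z$ is far from $y$, then $y$ must be near $Z$.

## 5 Theory

*Proof Sketch:* We first show that the probes form a chain, which gives the upper bound. For each lower bound, we construct a query distribution under which every test has a default answer that is almost always legal. In the main construction, paths in a random graph correspond to schedules, which is why (1) appears on both sides. Complete proofs are in the supplementary materials.

### 5.1 Accuracy and Number of Tests

**Lemma 1.** Take a schedule with $k$ steps and cost at most $C$. For every query there are sets $\{x^*\}=A_0\subseteq A_1\subseteq\dots\subseteq A_k\subseteq D(y,C)$ such that $P_i$ leads from $A_{i-1}$ to $A_i$.

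**Theorem 1.** Let $k=k(c,C)$. With a schedule attaining (1), Algorithms 1 and 2 succeed with probability at least $1-\delta$ using $O(kN^{1/k}\log(k/\delta)\log(kN/\delta))$ non-adaptive tests, for $\delta\le1/3$. A deterministic adaptive algorithm needs at most $k\lceil N^{1/k}\rceil$ tests. If computing $d(y,z)$ for $z\in D$ is also allowed as one call, both bounds hold with $k+1$ in place of $k$.

**Lemma 2.** For $C\ge1.2c$,
$$\frac{C}{20(c-1)}\le k(c,C)\le\frac{C}{c-1}.$$
For $c\ge1+\sqrt2$, the least $C$ with $k(c,C)\ge k$ is $kc$ if $k$ is odd and $kc+1$ if $k$ is even.

### 5.2 Lower Bounds

**Theorem 2.** Let $k=k(c,C)$. There is a finite metric space, known to the algorithm, in which every randomized adaptive algorithm needs $\Omega(N^{1/k}/\log N)$ tests. If exact distance computations are allowed, there is such a space in which $\Omega(N^{1/(k+1)}/\log N)$ calls are needed.

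**Theorem 3.** Let $k_0=\lfloor\log_cC\rfloor$. Data-oblivious algorithms need $\Omega(N^{1/k_0}/\log N)$ tests, even when they are adaptive and the space is an ultrametric. In every metric space, $O(N^{1/k_0}\log N)$ non-adaptive data-oblivious tests suffice.

The constants in these two theorems depend on $c$ and $C$.

### 5.3 Distances from LSH Families

**Theorem 4.** There is an absolute constant $a$ such that, if $C\ge4c$ and $D$ has negative type, then $\tilde O(N^{a(c-1)^2/C^2})$ non-adaptive tests suffice. In Hamming space, for any $C\ge c$, every randomized adaptive algorithm needs $\Omega(N^{(c-1)^2/(23C^2)})$ tests.

### 5.4 The Optimal Exponents

Define the *exponent* of a model as $\limsup_N\log Q(N)/\log N$, where $Q(N)$ is the optimal worst-case number of calls. Theorems 1–4 combine as follows.

**Theorem 5 (Main Theorem).** For fixed $C\ge c>1$, the exponent of near neighbor search is:

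| Model | Exponent |
|---|---|
| General metrics | exactly $1/k(c,C)$ |
| General metrics, with distance computations | exactly $1/(k(c,C)+1)$ |
| Data-oblivious groups | exactly $1/\lfloor\log_cC\rfloor$ |
| Negative type or Hamming, $C\ge4c$ | $\Theta((c-1)^2/C^2)$ |

All upper bounds are non-adaptive, and all lower bounds allow adaptivity.

## 6 Implementation

**Decoding Time:** Algorithm 2 need not scan the samples. Following a standard device [20], for each cell and bit position we also probe those points of the cell whose identifier has a $1$ in that position. The answers spell one identifier per cell, and we check only these for candidacy. The proof of Theorem 1 shows that this suffices. Any membership structure therefore gives a search index with an $\tilde O(N^{1/k})$ factor of overhead in time and space, plus $\tilde O(N)$ space for the cell tables.

**Memory:** The optimal groups overlap heavily. At the price of about a factor $2$ in approximation when $c$ is large, their total size can be made nearly linear.

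**Theorem 6.** For every integer $k\ge1$, there is a deterministic non-adaptive design with $O(kN^{1/k}\log N)$ tests and approximation $(2k-1)c$. All tests have radius $1$, and each point lies in $\lceil\log_2N\rceil$ groups.

## 7 Discussion

Without stability, the cost of the group testing reduction is polynomial, and it depends on how the groups are formed. Random groups allow the one-pass construction of [1], but their approximation grows exponentially in $k$. Groups built from the metric make the growth linear. In negative type, the approximation needed for $N^{1/k}$ tests grows only as $\sqrt k$.

**Limitations:** Our lower bounds concern algorithms that rely only on Definition 2. They do not constrain an index that inspects hash values or uses the behavior of a particular filter inside the gray zone. The constant $a$ in Theorem 4 is large, and that decoder scans the dataset. We leave open the exact exponent in Hamming space and the exact trade-off under nearly linear total group size. We report no experiments.

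# Supplementary Materials

## A Proofs

### A.1 Accuracy and Number of Tests

**Proof of Lemma 1.** Let $K_0=\{x^*\}$ and $K_j=D(y,c^j)$ for $j\ge1$.

The neighborhood probe $(t,j)$ leads from $K_{j-1}^t$ to $K_j^t$. Indeed, if $Z$ meets $K_{j-1}^t$, then $Z^t$ meets $K_{j-1}$ and the test is true. If $Z$ misses $K_j^t$, then $Z^t$ has no point within $c^j$ of $y$ and the test is false.

The complement probe $(t)$ leads from $D(y,t-c)$ to $K_0^t$. The required inclusion holds because $D(y,t-c)\subseteq D(y,t-1)\subseteq K_0^t$. If $Z$ has a point within $t-c$ of $y$, then $D(y,c)\subseteq Z^t$, so the test on $D\setminus Z^t$ is false and the probe returns $1$. If $Z$ misses $K_0^t$, then $x^*\in D\setminus Z^t$, so the test is true and the probe returns $0$.

Now follow the schedule, starting from $K_0^{t_0}=\{x^*\}$. The neighborhood probes with parameter $t_i$ lead step by step from $K_0^{t_i}$ to $K_{j_i}^{t_i}$. For $i<m$, the triangle inequality gives
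$$K_{j_i}^{t_i}\subseteq D(y,t_i+c^{j_i})=D(y,t_{i+1}-c^{b_{i+1}}).$$
If $b_{i+1}=0$, this set is contained in $K_0^{t_{i+1}}$. If $b_{i+1}=1$, the complement probe leads from it to $K_0^{t_{i+1}}$.

A probe that leads from $A$ to $A'$ also leads from any subset of $A$ to $A'$. We may therefore take $A_1,\dots,A_k$ to be the successive target sets. They all lie in $D(y,t_m+c^{j_m})$, and $t_m+c^{j_m}$ is the cost of the schedule. ∎

**Proof of Theorem 1.** Let $i^*$ be the largest $i\in[k]$ with $|A_{i-1}|\ge T^{i-1}$. It exists because $|A_0|=1$. By maximality, and because $|A_k|\le N=T^k$, we have $|A_i|\le T^i$ for every $i\ge i^*$.

**A candidate exists:** The sample $S_{i^*}$ misses $A_{i^*-1}$ with probability at most $e^{-\ell}\le\delta/3$. Every sampled point of $A_{i^*-1}$ is a candidate at level $i^*$.

**Candidates at high levels are correct:** For $i\ge i^*$, the mean of $|S_i\cap A_i|$ is at most $\ell T$. By the Chernoff bound, it exceeds $6\ell T$ with probability at most $2^{-6\ell T}\le\delta/(3k)$.

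Suppose it does not. In each repetition, a point $z\in S_i\setminus A_i$ then shares its cell with a point of $A_i$ with probability at most $6\ell T/B\le1/2$. A cell that misses $A_i$ returns $0$. So $z$ can be a candidate only on an event of probability $2^{-R}\le\delta/(3kN)$.

By a union bound, with probability at least $1-\delta$ there is a candidate at level $i^*$, and every candidate at a level $i\ge i^*$ lies in $A_i\subseteq D(y,C)$. The events used do not depend on answers in the gray zone. The number of tests is $kBR$.

**Fast decoding:** Fix a sampled $z\in A_{i^*-1}$. Except with additional probability $2^{-R}$, some cell of $z$ at level $i^*$ contains no other point of $A_{i^*}$. On subsets of this cell, $P_{i^*}$ returns $1$ exactly when $z$ is present. The extra probes of Section 6 therefore spell the identifier of $z$.

**Adaptive algorithm:** Start with $Z=D$. At step $i$, split $Z$ into $\lceil T\rceil$ nearly equal parts, apply $P_i$ to each, and keep a part that returns $1$. If $Z$ meets $A_{i-1}$, such a part exists, and it meets $A_i$. After $k$ steps, $Z$ meets $A_k$ and has size at most $\lceil N/T^k\rceil=1$.

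**Distance computations:** Take $T=N^{1/(k+1)}$. The adaptive algorithm now ends with at most $\lceil T\rceil$ points, and we compute all their distances to $y$.

For the non-adaptive algorithm, replace $k$ by $k+1$ in the parameters and add a level $k+1$ with $A_{k+1}=D$. Its candidates are the points of $S_{k+1}$ whose computed distance is at most $C$. We abort if $|S_{k+1}|>6\ell T$, an event already counted above. The same analysis applies. ∎

**Proof of Lemma 2.** The upper bound follows from $c^e\ge e(c-1)$ for integers $e\ge0$.

For the lower bound, first suppose $C\ge3c$, and let $j=\max(1,\lfloor1/\log_2c\rfloor)$. If $c\ge2$, then $j=1$ and $1+c\le3(c-1)$. If $c<2$, then $1+c^j\le3$ and $j\ge1/(3(c-1))$. In both cases $1+c^j\le\min(C,9j(c-1))$. Use $\lfloor C/(1+c^j)\rfloor$ copies of $j$, with all $b_i=0$. This schedule has cost at most $C$ and at least $C/(18(c-1))$ steps.

If $1.2c\le C<3c$, then $k=k(c,C)\ge\lfloor\log_cC\rfloor\ge\max(1,0.18/(c-1))$. Hence $C/(c-1)<3+3/(c-1)\le20k$.

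For $c\ge1+\sqrt2$, we have $c^e\ge ec+1$ for every integer $e\ge0$ other than $1$. So a schedule with $k$ steps costs at least $kc$. It has an odd number of entries, so for even $k$ some entry differs from $1$, and the cost is at least $kc+1$. These bounds increase with $k$. They are attained by setting all entries to $1$, except for one $b_i=0$ when $k$ is even. ∎

### A.2 Lower Bounds

**Lemma 3.** Consider a random instance, and assign each possible call a default answer that depends only on the call. Suppose that:

- each default is illegal with probability at most $\eta$;
- any point chosen using only the dataset is within $C$ of $y$ with probability at most $1/10$.

Then an algorithm whose calls depend only on its coins and earlier answers needs at least $1/(2\eta)$ calls.

When the dataset is fixed, this covers every algorithm.

*Proof.* Give the default answer whenever it is legal. Fix the coins of an algorithm that makes at most $q$ calls, and consider the run in which all answers are defaults. Its calls are fixed, so the real run differs from it with probability at most $q\eta$. Its output is correct with probability at most $1/10$. Averaging over the coins gives $q\eta+1/10\ge2/3$. ∎

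**Proof of Theorem 2.** Let $C'$ be the least cost of a schedule with at least $k+1$ steps. Only finitely many schedules have cost below any given bound, so the minimum exists and $C<C'\le c^{k+1}$. Let $\Delta$ be a large integer and let $W\le\Delta$ be a positive integer. Put
$$n=W\Delta^k,\qquad n_j=n/\Delta^j,\qquad\lambda=\lceil3\ln n\rceil.$$

**The graph:** Let $U=[W]\times[\Delta]^{k-1}$. The possible queries are the $n$ pairs $(\tau,u)\in[\Delta]\times U$, and $y$ is uniform among them. For $1\le j\le k$, two queries are in the same *$j$-block* if they have the same $\tau$ and their words agree outside the last $j-1$ coordinates. For each $\tau$ there are $n_j$ such blocks, each of size $\Delta^{j-1}$. The blocks are nested as $j$ grows.

There are $n$ data points, matched to the queries by *level-0 edges* of length $1$. For each $\tau$, each data point $x$ also draws an independent uniform word $u_\tau(x)\in U$. We say that $x$ is *attached* to every block containing $(\tau,u_\tau(x))$. If $x$ is attached to a $j$-block, we join it to each query in that block by a *level-$j$ edge* of length $c^j$. Parallel edges are allowed.

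Each data point thus has exactly $\Delta^j$ edges of level $j$, for $0\le j\le k$. Let $d$ be the minimum of $C'$ and the shortest-path distance. This is a metric, and every query has a data point at distance $1$.

We fix a graph with the following two properties for all $1\le j\le k$.

- **(a)** Each $j$-block has at most $2\Delta^j$ attached points.
- **(b)** For every set of at least $\lambda n_j$ data points, all but a $\lambda/\Delta$ fraction of the queries have a level-$j$ edge into the set.

By the Chernoff bound, (a) fails with probability at most $kne^{-\Delta/3}=o(1)$.

For (b), fix $\lambda n_j$ points and $\lambda n_j$ of the $\Delta n_j\le n$ blocks of level $j$. Say that $f_\tau$ of these blocks have first coordinate $\tau$. One point avoids them all with probability $\prod_\tau(1-f_\tau/n_j)\le e^{-\lambda}$, independently of the other points. So the probability that some such choice has no attachment is at most $(n^2e^{-\lambda})^{\lambda n_j}\le1/n$. Otherwise, every large enough set misses fewer than a $\lambda/\Delta$ fraction of the blocks, and hence of the queries. A graph with both properties therefore exists.

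**Every test has a default:** Consider a test $(M,\rho)$. If $M$ is empty, false is always legal. If $M$ is nonempty and $c\rho\ge C'$, true is always legal. Otherwise $\rho<C'/c\le c^k$.

In this last case, suppose false is illegal for more than a $k\lambda/\Delta$ fraction of the queries. Each of these queries has a path of length at most $\rho$ to $M$. The first edge has a level $j\le k-1$ with $c^j\le\rho$, and it ends in
$$M_j=\{x\in D:d(x,M)\le\rho-c^j\}.$$
So for some such $j$, more than $\lambda n/\Delta$ queries have a level-$j$ edge into $M_j$. Counting edges gives $|M_j|>\lambda n_{j+1}$.

By (b), all but a $\lambda/\Delta$ fraction of the queries have a level-$(j+1)$ edge into $M_j$. For those queries,
$$d(y,M)\le c^{j+1}+\rho-c^j=\rho+(c-1)c^j\le c\rho,$$
so true is legal. Hence every test has a default that is illegal with probability at most $k\lambda/\Delta$.

**Every data point is far from most queries:** Fix $z\in D$. We claim that at most $H\Delta^k$ queries have $d(z,y)<C'$, where $H$ depends only on $c$ and $C$.

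A path of length less than $C'$ from $z$ to a query has $2m+1<C'$ edges. Fix their levels $e_1,\dots,e_{2m+1}$. Edges $2i-1$ and $2i$ take a data point $x$ through a query to a data point $x'$. Set
$$j_i=\max(e_{2i-1},e_{2i}),\qquad b_i=\min(1,e_{2i-1},e_{2i}),\qquad j_0=e_{2m+1}.$$
Given $x$, there are at most $2\Delta^{j_i+b_i}$ choices for $x'$:

- If $b_i=0$, one of the two edges is a matching edge. The other offers at most $2\Delta^{j_i}$ choices, by the degree of a data point or by (a).
- If $b_i=1$, then by nesting both $x$ and $x'$ are attached to the $j_i$-block of the middle query. The point $x$ is attached to $\Delta$ blocks of that level, and each has at most $2\Delta^{j_i}$ attached points.

The last edge offers $\Delta^{j_0}$ choices.

The $i$th pair of edges has length at least $c^{b_i}+c^{j_i}$. So $(j_0;b_1,j_1;\dots;b_m,j_m)$ is a schedule of cost less than $C'$, and it has at most $k$ steps. Paths with these levels therefore reach at most $2^m\Delta^k$ queries. Both $m$ and the number of level sequences are bounded in terms of $c$ and $C$, which proves the claim. In other words,
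$$\Pr[d(z,y)<C']\le H/W.$$

**Choosing $W$ and $\Delta$:** For tests alone, take $W=\lceil10H\rceil$ and $\Delta=\lfloor(N/W)^{1/k}\rfloor$. Lemma 3 applies with $\eta=k\lambda/\Delta$.

With distance computations, take $W=\Delta=\lfloor N^{1/(k+1)}\rfloor$. Give each distance computation the default $C'$, which is wrong with probability at most $H/\Delta$. Lemma 3 applies with $\eta=O(\log N/\Delta)$. ∎

**Proof of Theorem 3.** The schedule $(k_0)$ has $t_0=0$, so its probes test $Z$ itself. The proof of Theorem 1 with this schedule gives the upper bound.

For the lower bound, let $\Delta=\lfloor(N/10)^{1/k_0}\rfloor$, $n=10\Delta^{k_0}$ and $\lambda=\ln\Delta$. For each word $u\in[10]\times[\Delta]^{k_0}$, create a data point $x_u$ and a query $y_u$ at distance $1$. For $u\ne v$, all distances between $\{x_u,y_u\}$ and $\{x_v,y_v\}$ equal $c^j$, where $j$ is least such that $u$ and $v$ agree outside their last $j$ coordinates. This is an ultrametric.

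Assign identifiers to the data points by a uniform permutation, and choose the query uniformly and independently. A point chosen from the dataset alone is within $C$ of $y$ with probability $1/10$. For $0\le j\le k_0$, the identifiers in $D(y,c^j)$ form a uniform subset of size $\Delta^j$.

Consider a test $(M,\rho)$ with $M$ nonempty. If $\rho<1$, false is always legal. If $\rho\ge c^{k_0}$, true is always legal. Otherwise $c^{j-1}\le\rho<c^j$ for some $j\in[k_0]$.

- If $|M|<\lambda n/\Delta^j$, the default is false. It is illegal only when $M$ meets $D(y,c^{j-1})$, which has probability at most $\lambda/\Delta$.
- Otherwise the default is true. It is illegal only when $M$ misses $D(y,c^j)$, which has probability at most $e^{-\lambda}=1/\Delta$.

Lemma 3 completes the proof. ∎

### A.3 Distances from LSH Families

**Proof of Theorem 4, upper bound.** Let $k=k(c,0.3C)$. Since $0.3C\ge1.2c$, Lemma 2 gives $k\ge0.015\,C/(c-1)$.

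If $k\le28$, then $C/(c-1)$ is bounded by an absolute constant, and the $N$ singleton tests of radius $1$ meet the claimed bound. So assume $k\ge29$. Lemma 1 gives probes $P_1,\dots,P_k$ and sets $A_0\subseteq\dots\subseteq A_k\subseteq D(y,0.3C)$. Put
$$T=\lceil N^{700/(k-2)^2}\rceil\le N,\qquad L=\lceil\sqrt{6\ln N}\,\rceil,\qquad\Lambda=\frac{\sqrt{2\ln N}}{k-2},\qquad\lambda=26\Lambda,$$
and let $h$ be the least odd integer that is at least $24\ln N$.

**The tests:** Draw independent centered Gaussian processes $X^1,\dots,X^T$ on $D$ with covariance $\kappa(x,x')=e^{-d(x,x')/C}$. For every $i\in[k]$, $s\in[T]$ and integer $\theta\in[-L,L]$, evaluate
$$P_i(\{z:X^s_z\ge\theta\}).$$
This takes $kT(2L+1)$ tests, which is within the claimed bound. Let $V_{i,s}$ be the largest $\theta$ that returns $1$.

**The decoder:** Choose $i\in\{2,\dots,k-1\}$ to minimize $G_i=V_{i+1,1}-V_{i-1,1}$. For each $z\in D$, take the first $h$ indices $s$ with $X_z^s\in[\lambda,\lambda+1]$. The *score* of $z$ is the median of $V_{i,s}$ over those indices. Return a point of maximum score. If any of these quantities is undefined, the decoder fails.

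**What the tests measure:** Write $F_i(X)=\max_{x\in A_i}X_x$ and $w_i=\mathbb EF_i(X)$. Then $0=w_0\le\dots\le w_k\le\sqrt{2\ln N}$.

Except with probability $2NTe^{-L^2/2}\le2/N$, all values $X_z^s$ lie in $[-L,L]$. The threshold $\lfloor F_{i-1}(X^s)\rfloor$ then returns $1$, and every threshold above $F_i(X^s)$ returns $0$. So for all legal answers,
$$F_{i-1}(X^s)-1\le V_{i,s}\le F_i(X^s).\tag{2}$$

**The chosen step is narrow:** Let $u=(\ln N)^{1/4}$. With probability $1-o(1)$, we have $|F_i(X^1)-w_i|\le u$ for all $i$. By (2), every $V_{i,1}$ then lies in $[-u-1,w_k+u]$, and $G_i\ge w_i-w_{i-1}-2u-1$. Also,
$$\sum_{i=2}^{k-1}G_i=V_{k,1}+V_{k-1,1}-V_{2,1}-V_{1,1}\le2w_k+4u+2.$$
The minimizing index therefore satisfies
$$w_i-w_{i-1}\le2\Lambda+O(u).\tag{3}$$

**Each point has enough samples:** We have $\Pr[X_z\in[\lambda,\lambda+1]]\ge N^{-676/(k-2)^2-o(1)}$. The expected number of suitable indices is thus at least a fixed positive power of $N$. By Chernoff and union bounds, with probability $1-o(1)$ every $z$ has at least $h$ of them.

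For the analysis, extend $X^1,X^2,\dots$ to an infinite independent sequence. For each $z$, the first $h$ suitable processes are independent samples of $X$ conditioned on $X_z\in[\lambda,\lambda+1]$. Let $\mu_i(z)$ be the median of $F_i$ over these samples. It does not depend on the test answers.

**Conditioning separates near from far:** Fix $z$ and write $X_x=\kappa(x,z)X_z+Y_x$. The process $Y$ is centered Gaussian, is independent of $X_z$, and has variances at most $1$. Moreover, $|\mathbb EF_i(Y)-w_i|\le\mathbb E|X_z|\le1$. So each of the events $F_i(Y)\ge w_i-3$ and $F_i(Y)\le w_i+3$ has probability at least $1-e^{-2}>3/4$, also after conditioning on $X_z$.

Let $\alpha=e^{-0.55}$ and $\beta=e^{-0.7}$, so that $\alpha-\beta>0.08$. Condition on $X_z\in[\lambda,\lambda+1]$.

- If $z=x^*$, every $x\in A_k$ has $d(x,z)\le0.3C+1\le0.55C$. Hence $F_i(X)\ge F_i(Y)+\alpha\lambda$.
- If $d(y,z)>C$, every $x\in A_k$ has $d(x,z)>0.7C$. Hence $F_i(X)\le F_i(Y)+\beta\lambda+1$.

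By Hoeffding's inequality, a bound that each sample satisfies with probability at least $3/4$ fails for the median with probability at most $e^{-h/8}\le N^{-3}$. So with probability $1-o(1)$, simultaneously for all $i$ and all $z$ with $d(y,z)>C$,
$$\mu_i(x^*)\ge w_i+\alpha\lambda-3,\qquad\mu_i(z)\le w_i+\beta\lambda+4.$$

**Combining the bounds:** Let $i$ be the chosen index. By (2), the score of $x^*$ is at least $\mu_{i-1}(x^*)-1$, and the score of $z$ is at most $\mu_i(z)$. If $d(y,z)>C$, then by (3) the first score exceeds the second by at least
$$0.08\lambda-(w_i-w_{i-1})-8\ \ge\ 2.08\Lambda-2\Lambda-O(u).$$
This is positive for large $N$, because $u=o(\Lambda)$. The decoder therefore succeeds with probability $1-o(1)$. ∎

**Proof of Theorem 4, lower bound.** Let $m=\lfloor\log_2N\rfloor$ and $r=\lfloor m/(4C)\rfloor$. Take $D=\{0,1\}^m\times\{0^r\}$, let $y$ be uniform in $\{0,1\}^m\times\{1^r\}$, and let $d$ be Hamming distance divided by $r$. Then $d(y,D)=1$. A fixed data point is within $C$ of $y$ only if they differ in at most $m/4$ of the first $m$ bits. This has probability at most $e^{-m/8}$.

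If $M$ is empty or $\rho<1$, false is always a legal answer to $(M,\rho)$. Otherwise let $f(y)=r\,d(y,M)$, which changes by at most $1$ when one bit of $y$ changes. Take the default to be false if $\mathbb Ef\ge(1+c)\rho r/2$, and true otherwise.

The default is illegal only if $f$ deviates from its mean, in one specified direction, by at least $(c-1)r/2$. By the bounded differences inequality [19], a one-sided deviation of $v$ has probability at most $e^{-2v^2/m}$. For large $N$ we may therefore take
$$\eta=\exp\Big(-\frac{(c-1)^2r^2}{2m}\Big)\le N^{-(c-1)^2/(23C^2)},$$
where we used $32\ln2<23$. Lemma 3 completes the proof. ∎

### A.4 Nearly Linear Total Group Size

**Proof of Theorem 6.** We partition $D$ into clusters over several rounds. At the start of a round, let $U$ be the set of unclustered points and let $n=|U|$.

While $U$ is nonempty, choose $z\in U$ and put $U_i=U\cap D(z,2ci)$. Since $|U_0|=1$ and $|U_k|\le n$, some $i\le k-1$ has $|U_{i+1}|\le n^{1/k}|U_i|$. Make $U_i$ a cluster with center $z$, and remove $U_{i+1}$ from $U$ for the rest of this round.

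Clusters have radius at most $2c(k-1)$ about their centers, and clusters from the same round are more than $2c$ apart. A round clusters at least $n^{1-1/k}$ points. By concavity, it decreases $n^{1/k}$ by at least $1/k$. So there are at most $kN^{1/k}$ rounds.

Label the clusters of each round with distinct strings of $\lceil\log_2N\rceil$ bits. For each round, bit position and bit value, test the union of the matching clusters at radius $1$. Each point lies in exactly $\lceil\log_2N\rceil$ of these groups.

In any round, at most one cluster has a point within $c$ of $y$, and every true answer agrees with that cluster's label. In the round containing $x^*$, every position receives a true answer. Choose any round in which every position receives a true answer, read off the label, and return that cluster's center. Its distance from $y$ is at most $c+2c(k-1)=(2k-1)c$. ∎
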